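\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{condition}{Condition}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\lx}{\mathsf{x}}
\newcommand{\ly}{\mathsf{y}}
\newcommand{\word}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}

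\title{A complete class theorem for two-sample testing\\ with arbitrarily missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-sample tests that control the Type I error under every missingness mechanism. Given any such rank test, we construct a test of Kolmogorov--Smirnov type with the same finite-sample level and, up to an explicit error, at least the same power. The error vanishes when the densities of the observed values cross a bounded number of times and satisfy a margin condition. This leads to an exact description of the attainable local power functions, in terms of simultaneous upper bands for a Brownian bridge. It follows that a valid rank test which agrees with the Wilcoxon--Mann--Whitney test on complete data has no local power at the limit of detectability. We also show that no valid test can learn for free where the densities cross. For a large number $K$ of crossings, the required sample size is of order $K$ times that needed when values go missing independently.
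\end{abstract}

\section{Introduction}

When outcomes are missing for unknown reasons, a comparison of two groups is most convincing if it does not depend on those reasons. \citet{zeng2024a} obtained such a comparison by rejecting only when the Wilcoxon--Mann--Whitney test would reject for every completion of the data. Their test is valid even if the fate of one value depends on all the others, as when exclusions are decided after the data have been inspected. The same construction has since been applied to other statistics \citep{zeng2024b,zeng2025}. In each case a familiar statistic is chosen first and its power is examined afterwards. This leaves open which statistic should be chosen, and how much of the loss of power is unavoidable.

For complete data the first question has no short answer, because every score function gives a rank test that is locally optimal against some alternative \citep{hajek1967}. In this work, we show that missing data remove most of this choice. Theorem~\ref{thm:main} replaces an arbitrary rank test by one that only asks whether the empirical distribution functions cross a boundary. The replacement does not depend on the alternative or on the amount of missing data. Theorem~\ref{thm:attain} then gives a necessary and sufficient condition for a local power function to be attainable. Its content is that a test must pay for every place where the two densities might have crossed, even though the data show where they do cross.

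The population version of the problem is well understood. The observed distributions are compatible with the null hypothesis exactly when the integral of their upper envelope is at most one \citep{manski2003,kitagawa2008}. \citet{kitagawa2008} estimates this integral by a supremum over sets and calibrates it by a bootstrap for independent observations. The statistic in Example~\ref{ex:ks} is of his form and is not new. For incomplete economic models, \citet{epstein2016} and \citet{li2022} construct procedures that remain valid under dependent selection. These works supply valid procedures, whereas our concern is to describe everything that a valid procedure can achieve.

A second line of research concerns contaminated data. \citet{huber1965} found optimal tests between two neighbourhoods, and \citet{rieder1981} studied rank tests under gross errors. Adversaries who see the sample have been compared with those who do not by \citet{canonne2023}, for Gaussian means, and by \citet{vallinayagam2026}, for two simple hypotheses. \citet{mendelson2024} relate the detection of such an adversary to a Gaussian width. These last three comparisons are at the level of rates or constant factors. We know of no earlier complete class theorem, or exact description of attainable power, for the two-sample problem with arbitrary missingness.

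The main results are in Section~\ref{sec:main} and are illustrated in Section~\ref{sec:examples}. Section~\ref{sec:additional} treats tests that are not based on ranks, and independent missingness. The proofs are in the Supplementary Material.

\section{Background}

\subsection{Rank tests with arbitrarily missing values}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from continuous distributions $F$ and $G$ on $\R$. The null hypothesis is $F=G$. Write
\[
N=n+m\ge 4,\qquad \lambda=n/N,\qquad \lambda_*=\min(\lambda,1-\lambda),\qquad \omega=(nm/N)^{1/2}.
\]
As in \citet{rubin1976}, a missingness mechanism is any conditional distribution of the vector of missingness indicators given all $N$ values. A test $\psi$ assigns a rejection probability to the observed data, with $n$ and $m$ known. Its size is the supremum of its rejection probability over all continuous $F=G$ and all mechanisms. It has level $\alpha$ if $\size(\psi)\le\alpha$.

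List the $N$ values in increasing order, and replace each by the letter $\lx$ or $\ly$ of its sample. This gives the \emph{complete word} $W$. Probabilities involving $W$ are always taken under the null hypothesis, where $W$ is uniform over words with $n$ letters $\lx$ and $m$ letters $\ly$. The observed values give the \emph{observed word} $U$ in the same way. Write $u\preceq w$, and say that $w$ contains $u$, if $u$ is obtained from $w$ by deleting letters.

A \emph{rank test} is a function of $U$ with values in $\{0,1\}$, and a \emph{randomised rank test} has values in $[0,1]$. A mechanism may select any subsequence of $W$, so in both cases
\[
\size(\psi)=E\,\psi^*(W),\qquad \psi^*(w)=\max_{u\preceq w}\psi(u).
\]
In particular, rejecting when $\psi^*$ rejects every completion gives a test of the same size as a rank test $\psi$, and at least the same power. The principle of \citet{zeng2024a} therefore loses nothing. The question is which complete-data test to apply it to.

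\subsection{Alternatives with missing data}

Size is computed over all mechanisms, but we compute power when units go missing independently. An \emph{alternative} is a pair $\theta=(\mu,\nu)$ of atomless measures of mass at most one. Here $\mu(J)$ is the probability that $X_i$ is observed and lies in $J$, and $\nu$ is defined likewise for $Y_i$. The chance of being missing may depend in any way on the unit's own value and sample. Write $\pw(\psi,\theta)$ for the power.

A \emph{labelled partition} with $k\ge1$ cuts divides $\R$ into consecutive intervals $J_0,\dots,J_k$ carrying alternating letters $c_0,\dots,c_k$. An observed value is \emph{concordant} if its letter is that of its interval. Let $V_j$ be the number of concordant values in $J_j$. For a vector $a$ of nonnegative integers write $\word{a}=c_0^{a_0}\cdots c_k^{a_k}$, so that $\word{V}\preceq U$. The vector $a+r$ has $r$ added to each coordinate.

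Let $\pi_j=\mu(J_j)$ if $c_j=\lx$ and $\pi_j=\nu(J_j)$ otherwise, and put
\[
\Delta=\pi_0+\dots+\pi_k-1 .
\]
If $F=G$ then $\Delta\le0$ for every partition. Let $\tau$ be the smallest of the expectations of $V_0,\dots,V_k$ and the expected numbers of units in each sample that are missing or not concordant.

Let $f$ and $g$ be the densities of $\mu$ and $\nu$ with respect to $\mu+\nu$. The \emph{margin} $\gamma$ equals $f-g$ on $\lx$-intervals and $g-f$ on $\ly$-intervals. Define
\[
M(\delta)=\int(\delta-\gamma)_+\,d(\mu+\nu).
\]
This is small when the cuts are at the crossings of the densities and the margin is rarely below $\delta$. Note that $\int\gamma\,d(\mu+\nu)$ equals $2\Delta$ plus the two missing proportions. Near the limit of detectability $\Delta=0$, it is thus the missing data that keep the margin away from zero.

\section{Main results}\label{sec:main}

\subsection{A complete class of rank tests}\label{sec:complete}

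A run of a word is a maximal block of equal consecutive letters.

\begin{definition}
Let $S$ be a set of words with at most $K+1$ runs. The \emph{boundary test of order $K$} with pattern set $S$ rejects if $U$ contains a member of $S$.
\end{definition}

For example, $\lx^i\ly^j\preceq U$ if and only if some threshold has at least $i$ observed $X$-values below it and at least $j$ observed $Y$-values above it. Boundary tests of order one are therefore Kolmogorov--Smirnov tests with arbitrary boundaries, in which every missing value counts against rejection.

The key to our results is the following lemma. It says that any two sets of words that are not too small are related by containment, provided that the longer words have a few concordant letters to spare. The number needed does not depend on the lengths of the words. The proof adapts the sequential coupling of \citet{marton1986} to subsequences.

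\begin{lemma}\label{lem:embed}
Let $P$ be the law of $N$ independent letters, each equal to $\lx$ with probability $\lambda$. Let $Q$ be the law of $L$ independent letters, whose positions are divided into consecutive, possibly empty, blocks with alternating letters $c_0,\dots,c_k$. For position $i$ in block $j$, let $q_i$ be the $Q$-probability that letter $i$ differs from $c_j$, and let $p_i$ be the $P$-probability that a letter differs from $c_j$.

Let $\cU$ be a set of words of length $L$, each having exactly $a_j$ letters $c_j$ in block $j$ for every $j$. Let $\cW$ be a set of words of length $N$, each containing $\word{a+r}$. For $0<\varepsilon\le1/4$ put
\[
D=\sum_{i=1}^L(q_i-p_i+\varepsilon)_+,\qquad H=-\log Q(\cU)-\log P(\cW).
\]
If $r>(2D+H/\varepsilon)/\lambda_*$, then $u\preceq w$ for some $u\in\cU$ and $w\in\cW$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every rank test $\psi$ and every $K\ge1$ there is a boundary test $\phi$ of order $K$, with pattern set $S$, having the following properties.
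\begin{enumerate}
\item[(a)] We have $\pr\{\phi(W)=1,\ \psi^*(W)=0\}\le N^{-2}$. If $\psi$ has level $\alpha\in[1/N,1/2]$, then so does $\phi$.
\item[(b)] For every alternative $\theta$, every labelled partition with at most $K$ cuts and every $\delta\in(0,1]$,
\[
\pw(\phi,\theta)\ \ge\ \pr_\theta(\word{V}\in S)\ \ge\ \pw(\psi,\theta)-\err,
\]
where
\begin{equation}\label{eq:err}
\err=(K+1)\Big(\frac2\tau\Big)^{1/2}\Big\{4NM(\delta)+\frac{24K\log N}{\lambda_*^2\,\delta}\Big\}+\frac2N .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
No monotonicity, smoothness or asymptotic linearity is assumed of $\psi$. For fixed $K$, if $\tau/N$ and the margin are bounded below, then $\err=O(N^{-1/2}\log N)$. The constants in \eqref{eq:err} are too large to be informative in small samples.
\end{remark}

\subsection{The attainable power functions}\label{sec:attain}

Fix $K\ge1$ and $0<\alpha<1/2$, and let $N\to\infty$ along sample sizes with $\lambda_*$ bounded away from zero. A \emph{shape} is a labelled partition of $(0,1)$ into between $2$ and $K+1$ intervals of positive length. We identify it with the union $A$ of its $\lx$-intervals. The set $\cA_K$ of shapes is a finite disjoint union of open simplices, and carries that topology.

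For a Brownian bridge $B$, let $B(A)$ be the sum of its increments over the intervals of $A$. This is normal with variance $\sigma_A^2=|A|(1-|A|)$, where $|A|$ is the length of $A$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

A sequence of alternatives $\theta_N$ is \emph{regular, with shape $A$ and excess $h\in\R$}, if it has labelled partitions satisfying the next two conditions.

\begin{condition}\label{cond:local}
The partitions have the same letters as $A$, each $\pi_j$ tends to the length of the $j$th interval of the shape, and $\omega\Delta\to h$.
\end{condition}

\begin{condition}\label{cond:margin}
There are $\delta_N\in(0,1]$ with $N^{1/2}M(\delta_N)\to0$ and $N^{1/2}\delta_N/\log N\to\infty$.
\end{condition}

Under these conditions $\tau$ is of order $N$ and $\err\to0$. Every pair $(A,h)$ occurs. To see this, let $\mu$ have Lebesgue density $1+h/\omega$ on $A$ and half of that on $(0,1)\setminus A$, and define $\nu$ with the two sets exchanged. For large $N$ this is an alternative, which we call $\theta_N(A,h)$, and its margin is $1/3$.

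Call $b:\cA_K\to[-\infty,\infty]$ an \emph{$\alpha$-band} if
\begin{equation}\label{eq:band}
\pr\{B(A)>b(A)\text{ for some }A\in\cA_K\}\le\alpha .
\end{equation}

\begin{proposition}\label{prop:limit}
Let $\psi_N$ be rank tests with $\limsup\size(\psi_N)\le\alpha$. Then there are an $\alpha$-band $b$ and a subsequence along which, for every regular sequence with any shape $A$ and excess $h$,
\[
\limsup\pw(\psi_N,\theta_N)\le\Phi[\{h-b(A)\}/\sigma_A].
\]
\end{proposition}

Say that $\beta:\cA_K\times\R\to[0,1]$ is \emph{attainable} if there are rank tests $\psi_N$ of level $\alpha$ such that $\liminf\pw(\psi_N,\theta_N)\ge\beta(A,h)$ for every regular sequence with any shape $A$ and excess $h$.

\begin{theorem}\label{thm:attain}
A function $\beta$ is attainable if and only if there is an upper semicontinuous $\alpha$-band $b$ with
\[
\beta(A,h)\le\Phi[\{h-b(A)\}/\sigma_A]\qquad\text{for all }A\in\cA_K,\ h\in\R .
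\]
In that case it is attained by boundary tests of order $K$.
\end{theorem}

Designing a test therefore amounts to spending $\alpha$ over the possible shapes. The pointwise critical values $b(A)=z_\alpha\sigma_A$ do not satisfy \eqref{eq:band}, so they cannot be achieved at all shapes together.

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:normal}
Let $F=\mathrm N(0,1)$ and $G=\mathrm N(d,1)$, and let each value be missing completely at random with probability $s\le0.4$. A single cut at $d/2$ gives $\Delta=2(1-s)\Phi(d/2)-1$. Suppose that $sN^{1/2}/\log^2N\to\infty$ and choose $d$ so that $\omega\Delta\to h$. Then $d$ is of order $s$ and the shape is $(0,1/2)$. The margin at $z$ is $\tanh(d|z-d/2|/2)$, so $M(\delta)=O(\delta^2/d)$ for $\delta\le1/2$. With $\delta_N=(d\log N/N)^{1/3}$ the sequence is regular, and
\[
\err=O\big[\{\log^2N/(sN^{1/2})\}^{1/3}\big].
\]
The results thus apply once many more than $N^{1/2}\log^2N$ values are missing. They say nothing about this problem when only $O(N^{1/2})$ values are missing.
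\end{example}

\begin{example}\label{ex:ks}
Let $V_\lx$ and $V_\ly$ be the numbers of concordant values in the two samples, and put
\[
\Lambda_K(U)=\omega\max\,(V_\lx/n+V_\ly/m-1),
\]
where the maximum is over labelled partitions with at most $K$ cuts. Reject if $\Lambda_K(U)$ exceeds the $1-\alpha$ quantile of $\Lambda_K(W)$. Deleting values cannot increase $\Lambda_K$, so this test has level $\alpha$. By Donsker's theorem, its critical value tends to the $1-\alpha$ quantile $\kappa_K$ of $\sup_{A\in\cA_K}B(A)$. For $\alpha=0.05$, $\kappa_1\approx1.358$ and $\kappa_2\approx1.747$ are the Kolmogorov and Kuiper critical values.
\end{example}

This critical value makes no use of what the data reveal about the shape. It nevertheless cannot be improved.

\begin{corollary}\label{cor:ks}
The test of Example~\ref{ex:ks} attains $\Phi\{(h-\kappa_K)/\sigma_A\}$. For given $h$, there are rank tests of level $\alpha$ whose power has lower limit at least $1/2$ along every regular sequence of excess $h$ if and only if $h\ge\kappa_K$.
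\end{corollary}

One might hope to keep the Wilcoxon--Mann--Whitney test when nothing is missing, and move to a better statistic as more values go missing. The next result shows that this cannot be done without giving up part of the level on complete data.

\begin{corollary}\label{cor:wmw}
Let $\psi_N$ be rank tests with $\limsup\size(\psi_N)\le\alpha$. Suppose that, with probability tending to one, $\psi_N(W)$ equals the decision of the two-sided Wilcoxon--Mann--Whitney test at level $\alpha$. Then $\pw(\psi_N,\theta_N)\to0$ along every regular sequence, however large its excess.
\end{corollary}

\section{Additional results}\label{sec:additional}

\subsection{Tests that are not based on ranks}

A general test may be tuned to one scale of measurement, so we judge it by its worst performance over such scales. Let
\[
\underline{\pw}(\psi,\theta)=\inf_T\pw(\psi,T\theta),
\]
where $T\theta$ is the image of $\theta$ under a strictly increasing map $T:\R\to\R$. For rank tests this is just the power. We reduce general tests to rank tests by Ramsey's theorem, an idea used by \citet{moran1985} and \citet{diakonikolas2015}.

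\begin{proposition}\label{prop:general}
\begin{enumerate}
\item[(a)] For every test $\psi$ there is a boundary test $\phi$ of order $K$, drawn at random independently of the data, such that $E\,\size(\phi)\le\size(\psi)+N^{-2}$ and, in the setting of Theorem~\ref{thm:main}(b),
\[
E\,\pw(\phi,\theta)\ge E\,\pr_\theta(\word{V}\in S)\ge\underline{\pw}(\psi,\theta)-\err .
\]
\item[(b)] For any tests $\psi_N$ of level $\alpha$ there are a random function $b$, independent of $B$ and satisfying \eqref{eq:band}, and a subsequence along which, for every regular sequence,
\[
\limsup\underline{\pw}(\psi_N,\theta_N)\le\pr\{h+B(A)\ge b(A)\}.
\]
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:sqrtK}
As $K\to\infty$, $\kappa_K/K^{1/2}\to1$. For each $\varepsilon\in(0,1)$ the following hold for all sufficiently large $K$. The test of Example~\ref{ex:ks} has power with lower limit at least $1-\varepsilon$ along every regular sequence of excess $(1+\varepsilon)K^{1/2}$. Every sequence of tests of level $\alpha$ has power with lower limit at most $\alpha+\varepsilon$ along some regular sequence of excess $(1-\varepsilon)K^{1/2}$.
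\end{corollary}

\subsection{Comparison with independent missingness}

The need for a simultaneous band comes entirely from dependence in the missingness mechanism.

\begin{proposition}\label{prop:iid}
For each $\varepsilon\in(0,1)$ there are tests with the following properties. They reject with probability at most $\alpha$ under every $\theta=(\mu,\nu)$ arising from $F=G$. Their power along every regular sequence tends to $\Phi\{(1-\varepsilon)^{1/2}h/\sigma_A-z_\alpha\}$.
\end{proposition}

Since $\sigma_A\le1/2$, any excess above $z_\alpha/2$ then suffices for power $1/2$, whatever the value of $K$. For given $\Delta$ and $\lambda$, the sample size is proportional to $h^2$. By Corollary~\ref{cor:ks}, rank tests that are valid under all mechanisms therefore need $(2\kappa_K/z_\alpha)^2$ times as many observations for the same guarantee. At $\alpha=0.05$ this factor is about $2.7$ for one crossing and $4.5$ for two. By Corollary~\ref{cor:sqrtK} it is asymptotic to $4K/z_\alpha^2$ for large $K$, even when all tests are allowed.

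\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
\textbf{\LARGE Supplementary Material}
\end{center}

\section{Proofs of results in Section~\ref{sec:complete}}

\subsection{Proof of Lemma~\ref{lem:embed}}

We generate $u$ from $Q(\cdot\mid\cU)$ and $w$ from $P(\cdot\mid\cW)$, one letter at a time. After position $N$, the word $w$ is continued by independent letters equal to $\lx$ with probability $\lambda$. Each letter will be drawn from its conditional law given the earlier letters of its own word, so both words have the stated laws.

Treat the positions $i=1,\dots,L$ of $u$ in turn, and let $c$ be the letter of the block containing $i$. In the \emph{opening step}, draw $u_i$ and the next letter of $w$ together. If their conditional probabilities of differing from $c$ are $\tilde q$ and $\tilde p$, couple them so that the event
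\[
\{u_i\ne c,\ \text{the new letter of }w\text{ is }c\}
\]
has probability $(\tilde q-\tilde p)_+$. Call this event a \emph{failure}. If the two letters agree, match them. Otherwise draw further letters of $w$ until $u_i$ appears, and match it there. The further draws that follow a failure are \emph{repair steps}. Let $\rho$ be their total number.

Without a failure, no letter $c$ of $w$ is skipped at position $i$. With a failure, the number of letters $c$ skipped equals the number of repair steps. We now bound $E\rho$.

Write $\kl(\cdot,\cdot)$ for the Kullback--Leibler divergence between Bernoulli laws. By the chain rule, the terms $\kl(\tilde q,q_i)$ and $\kl(\tilde p,p_i)$, summed over all letters drawn, have expectation at most $H$. We have $(t-\varepsilon/2)_+\le t^2/(2\varepsilon)$ for all $t$. With Pinsker's inequality this gives, at each opening step,
\begin{align*}
(\tilde q-\tilde p)_+&\le(q_i-p_i+\varepsilon)_++(|\tilde q-q_i|-\varepsilon/2)_++(|\tilde p-p_i|-\varepsilon/2)_+\\
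&\le(q_i-p_i+\varepsilon)_++\{\kl(\tilde q,q_i)+\kl(\tilde p,p_i)\}/(4\varepsilon).
\end{align*}
The expected number of failures is thus at most $D+H/(4\varepsilon)$.

At a repair step, the variational formula for the divergence gives
\[
\kl(\tilde p,p_i)\ge-\tilde p\log2-\log(1-p_i/2)\ge\lambda_*/2-\tilde p .
\]
Whether a draw is a repair step is known before it is made. Each failure is followed by exactly one repair step that draws a letter other than $c$. Hence the sum of $\tilde p$ over repair steps has the same expectation as the number of failures. Summing the last display and using $\varepsilon\le1/4$,
\[
E\rho\le(2/\lambda_*)\{H+D+H/(4\varepsilon)\}\le(2D+H/\varepsilon)/\lambda_*<r .
\]

Fix an outcome with $\rho<r$, $u\in\cU$ and $w_1\cdots w_N\in\cW$. It remains to show that the matching ends by position $N$. Let $e_j$ be the number of letters of $w$ used when block $j$ has been matched. Let $t_j\le N$ be the position at which run $j$ ends in a fixed copy of $\word{a+r}$ in $w_1\cdots w_N$. Put $e_{-1}=t_{-1}=0$. Positions $(e_{j-1},e_j]$ of $w$ hold at most $a_j+\rho<a_j+r$ letters $c_j$, while positions $(t_{j-1},t_j]$ hold at least $a_j+r$. So $e_{j-1}\le t_{j-1}$ implies $e_j\le t_j$, and by induction $e_k\le N$. \qed

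\subsection{Shifting the concordant counts}

\begin{lemma}\label{lem:shift}
For every integer $r\ge1$, the total variation distance between the laws of $V$ and $V+r$ is at most $r(K+1)(2/\tau)^{1/2}$.
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to show that adding one to a single $V_j$ costs at most $(2/\tau)^{1/2}$. Suppose $c_j=\lx$, and let $\pi'$ be the probability that an $X$-unit is missing or not concordant. Given the other coordinates, $V_j$ is binomial with $l$ trials and success probability $p=\pi_j/(\pi_j+\pi')$. Here $l$ is itself binomial with $n$ trials and success probability $\pi_j+\pi'$.

A binomial law is unimodal, so its distance from its unit shift is its largest atom. For $l\ge1$, Fourier inversion bounds that atom by
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\exp\{-2lp(1-p)t^2/\pi^2\}\,dt\le\{(l+1)p(1-p)\}^{-1/2},
\]
and the final bound also holds for $l=0$. Since $E(l+1)^{-1}\le\{n(\pi_j+\pi')\}^{-1}$, Jensen's inequality bounds the distance by $\{(n\pi_j)^{-1}+(n\pi')^{-1}\}^{1/2}\le(2/\tau)^{1/2}$.
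\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $S_0$ be the set of nonempty words $v$ with at most $K+1$ runs such that
\[
\pr\{v\preceq W,\ \psi^*(W)=0\}\le N^{-K-4}.
\]
Form $S$ by lengthening every run of every member of $S_0$ by one letter. Let $\phi$ be the boundary test with pattern set $S$.

\medskip\noindent\textbf{Part (a).}
Let $\mathcal E_0$ and $\mathcal E\subset\mathcal E_0$ be the sets of complete words that contain a member of $S_0$ and of $S$, respectively. Then $\size(\phi)=\pr(W\in\mathcal E)$, which we denote by $p$. A word is determined by its first letter and the ends of its runs. So at most $2N^{K+1}\le N^{K+2}$ members of $S_0$ have length at most $N$, and
\[
\pr\{W\in\mathcal E_0,\ \psi^*(W)=0\}\le N^{-2}.
\]
This proves the first claim.

Obtain $W'$ from $W$ by exchanging a random $\lx$ with a random $\ly$. This is a step of the Bernoulli--Laplace chain, which is reversible for the uniform law and has spectral gap $N/(nm)\ge4/N$ \citep{diaconis1987}. Hence $\pr(W\in\mathcal E,\ W'\notin\mathcal E)\ge4p(1-p)/N$. An exchange removes at most one letter from each run of an embedded pattern, so $W\in\mathcal E$ implies $W'\in\mathcal E_0$. Therefore
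\[
p+4p(1-p)/N\le\pr(W\in\mathcal E_0)\le\alpha+N^{-2}.
\]
The left side is increasing in $p\in[0,1]$, and at $p=\alpha\in[1/N,1/2]$ it is at least $\alpha+2N^{-2}$. Thus $p\le\alpha$.

\medskip\noindent\textbf{Part (b).}
The first inequality holds because $\word{V}\preceq U$. For the second we use an auxiliary model with $N$ independent units. Each unit receives the letter $\lx$ with probability $\lambda$, and is then observed according to $\mu$ or $\nu$. Conditioning on exactly $n$ letters $\lx$ recovers $\theta$, and this event has probability at least $1/(N+1)$. So any event concerning the labelled observed values is at most $N+1$ times as likely under $\theta$ as in the auxiliary model.

In the auxiliary model, given the unlabelled observed values $z_1<\dots<z_L$, their letters are independent. The value $z$ has letter $\lx$ with probability $\lambda f(z)/\bar f(z)$, where $\bar f=\lambda f+(1-\lambda)g\le1$. Call this conditional law $Q_z$, and divide its positions into blocks by the partition. In the notation of Lemma~\ref{lem:embed},
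\[
q_i-p_i=-\lambda(1-\lambda)\gamma(z_i)/\bar f(z_i).
\]

Take $\varepsilon=\lambda(1-\lambda)\delta$, so that $\lambda_*\delta/2\le\varepsilon\le\min(\lambda_*,1/4)$. Under $\theta$, the quantity $D$ of the lemma is a sum of $N$ independent terms in $[0,1]$, with missing units contributing zero. Its mean is
\[
N\lambda(1-\lambda)\int(\delta\bar f-\gamma)_+\,d(\mu+\nu)\le N\lambda_*M(\delta).
\]
Since $E\exp(D)\le\exp(2ED)$, Markov's inequality gives
\begin{equation}\label{eq:D}
\pr_\theta(D>D_0)\le1/N,\qquad D_0=2N\lambda_*M(\delta)+\log N .
\end{equation}

Let $r$ be the smallest integer exceeding $4NM(\delta)+23K\log N/(\lambda_*^2\delta)$. Fix $a$ with $\word{a+r}\notin S_0$, and fix $z$ with $D\le D_0$. Let $\cU$ be the set of words of length $L$ that $\psi$ rejects and that have concordant counts $a$. Let $\cW$ be the set of complete words $w$ with $\word{a+r}\preceq w$ and $\psi^*(w)=0$. By the definition of $S_0$, $P(\cW)>N^{-K-4}/(N+1)$. We claim that
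\begin{equation}\label{eq:Q}
Q_z(\cU)<N^{-K-2}/(N+1).
\end{equation}
If not, then $H\le(2K+6)\log N+2\log(N+1)\le11K\log N$, and so
\[
\frac{2D+H/\varepsilon}{\lambda_*}\le4NM(\delta)+\frac{2\log N}{\lambda_*}+\frac{22K\log N}{\lambda_*^2\delta}<r .
\]
Lemma~\ref{lem:embed} then gives $u\preceq w$ with $\psi(u)=1$ and $\psi^*(w)=0$, which is impossible.

Integrating \eqref{eq:Q} over $z$ and returning to $\theta$ shows that, for each such $a$,
\[
\pr_\theta\{\psi(U)=1,\ V=a,\ D\le D_0\}\le N^{-K-2}.
\]
The vector $V$ takes at most $N^{K+1}$ values. Together with \eqref{eq:D}, this yields
\[
\pw(\psi,\theta)\le\pr_\theta(\word{V+r}\in S_0)+2/N\le\pr_\theta(\word{V+r+1}\in S)+2/N .
\]
Finally $r+1\le4NM(\delta)+24K\log N/(\lambda_*^2\delta)$, and Lemma~\ref{lem:shift} completes the proof. \qed

\section{Proofs of results in Section~\ref{sec:attain}}

\subsection{When the complete word contains a pattern}

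Let $v=\word{a}$ have between $2$ and $K+1$ runs. Put $\ell_j=a_j/n$ if $c_j=\lx$, and $\ell_j=a_j/m$ otherwise. Let $h(v)=\omega(\sum_j\ell_j-1)$, and let $A(v)$ be the shape with letters $c_j$ and lengths proportional to the $\ell_j$. Under Condition~\ref{cond:local}, all $V_j$ are positive with probability tending to one, and the central limit theorem gives
\begin{equation}\label{eq:clt}
\big(A(\word{V}),\,h(\word{V})\big)\to\big(A,\,h+B(A)\big)\quad\text{in distribution}.
\end{equation}

Generate $W$ from uniform samples on $(0,1)$, with empirical distributions $F_n$ and $G_m$. Put $Z_N=\omega(F_n-G_m)$. By Donsker's theorem, $Z_N$ converges weakly to $B$ in the uniform norm.

\begin{lemma}\label{lem:contain}
For each $h_0>0$ there are random variables $\zeta_N=o_p(1)$ such that, for all such $v$:
\begin{enumerate}
\item[(a)] if $v\preceq W$ and $h(v)\ge-h_0$, then $Z_N\{A(v)\}\ge h(v)-\zeta_N$;
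\item[(b)] if $v\not\preceq W$ and $h(v)\le h_0$, then $Z_N\{A(v)\}\le h(v)+\zeta_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $(0,1]$ from left to right. For $j<k$, interval $j$ ends as soon as it holds $a_j$ values with letter $c_j$, or at $1$ if this never happens. Interval $k$ is what remains, and some intervals may be empty. Let $\hat A$ be the union of the $\lx$-intervals. Let $\hat\ell_j$ be the mass of interval $j$ under $F_n$ or $G_m$, according to its letter. Then
\[
\omega\sum_j(\hat\ell_j-\ell_j)=Z_N(\hat A)-h(v).
\]
If $v\preceq W$ every term on the left is nonnegative, and otherwise every term is nonpositive. This proves both inequalities with $\hat A$ in place of $A(v)$ and with no error term.

In either case it also gives $\omega\sum_j|\hat\ell_j-\ell_j|\le K\sup_t|Z_N(t)|+h_0$. Moreover $\hat\ell_j$ is within $O_p(N^{-1/2})$ of the length of interval $j$. Hence the cuts of $\hat A$ and $A(v)$ differ by $O_p(N^{-1/2})$, uniformly in $v$. The lemma follows from the asymptotic equicontinuity of $Z_N$.
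\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

Let $\phi_N$ and $S_N$ be given by Theorem~\ref{thm:main}. Define closed subsets of $\cA_K\times\R$ by
\[
C_N=\{(A(v),t): v\in S_N\text{ has at least two runs and length at most }N,\ t\ge h(v)\}.
\]
The closed subsets of a locally compact separable metric space form a compact metrisable space in the Fell topology \citep[Appendix B]{molchanov2005}. Convergence $C_N\to C$ in this topology means two things: every point of $C$ is a limit of points of $C_N$, and every subsequential limit of points of $C_N$ lies in $C$. Pass to a subsequence with $C_N\to C$, and set $b(A)=\inf\{t:(A,t)\in C\}$, where $\inf\emptyset=\infty$.

Take $(A_1,t_1),\dots,(A_l,t_l)\in C$. For each $i$ there are $v_{i,N}\in S_N$ with $A(v_{i,N})\to A_i$ and $\limsup h(v_{i,N})\le t_i$. By Lemma~\ref{lem:contain}(b),
\[
\liminf\size(\phi_N)\ge\pr\{B(A_i)>t_i\text{ for some }i\le l\}.
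\]
Let these points exhaust a countable dense subset of $C$. Since $B$ is continuous,
\begin{equation}\label{eq:size}
\liminf\size(\phi_N)\ge\pr\{B(A)>b(A)\text{ for some }A\}.
\end{equation}
By Theorem~\ref{thm:main}(a), $\size(\phi_N)\le\size(\psi_N)+N^{-2}$, so $b$ is an $\alpha$-band.

Now take a regular sequence, and realise \eqref{eq:clt} as almost sure convergence by Skorokhod's theorem. If the left side lies in $C_N$ infinitely often, then the limit lies in $C$. Hence
\begin{equation}\label{eq:power}
\limsup\pr_{\theta_N}(\word{V}\in S_N)\le\pr\{h+B(A)\ge b(A)\}.
\end{equation}
Theorem~\ref{thm:main}(b) completes the proof, since $\err\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:attain}}

Suppose that $\psi_N$ attains $\beta$. Let $b$ be given by Proposition~\ref{prop:limit}, and let $\bar b\ge b$ be its upper semicontinuous envelope, which is also an $\alpha$-band. Given $(A,h)$, choose $A_l\to A$ with $b(A_l)\to\bar b(A)$. By the proposition there are $N_1<N_2<\cdots$ such that
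\[
\pw\{\psi_{N_l},\theta_{N_l}(A_l,h)\}\le\Phi[\{h-b(A_l)\}/\sigma_{A_l}]+1/l .
\]
Consider the sequence equal to $\theta_N(A_l,h)$ when $N=N_l$, and to $\theta_N(A,h)$ otherwise. It is regular with shape $A$ and excess $h$. Therefore $\beta(A,h)\le\Phi[\{h-\bar b(A)\}/\sigma_A]$.

Conversely, let $b$ be an upper semicontinuous $\alpha$-band. It is positive because $\alpha<1/2$. By Baire's theorem it is the decreasing limit of continuous functions $b_l:\cA_K\to(0,\infty]$, and each of these is an $\alpha$-band. Let $\cA^{(l)}$ be the compact set of shapes whose intervals all have length at least $1/l$. Let $\phi_{N,l}$ be the boundary test with pattern set
\[
\{v: A(v)\in\cA^{(l)},\ h(v)\ge b_l(A(v))+1/l\}.
\]
These sets increase with $l$, and are empty for $l=1$.

We claim that $\limsup_N\size(\phi_{N,l})<\alpha$ for each $l$. This is clear if $b_l$ is nowhere finite on $\cA^{(l)}$. Otherwise consider the functional $\Psi(z)=\max_{A\in\cA^{(l)}}\{z(A)-b_l(A)\}$ of a path $z$. It is continuous, negative at $z=0$ and unbounded above. Since $B$ has full support among continuous paths vanishing at $0$ and $1$, it follows that $\pr\{0<\Psi(B)<1/l\}>0$. By Lemma~\ref{lem:contain}(a),
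\[
\limsup_N\size(\phi_{N,l})\le\pr\{\Psi(B)\ge1/l\}<\pr\{\Psi(B)>0\}\le\alpha .
\]

We may therefore choose $l_N\to\infty$ so slowly that $\phi_{N,l_N}$ has level $\alpha$ for every $N$. By \eqref{eq:clt} and $\word{V}\preceq U$, its power along a regular sequence has lower limit at least $\Phi[\{h-b_l(A)-1/l\}/\sigma_A]$ for every large $l$. Letting $l\to\infty$ proves the theorem. \qed

\section{Proofs of results in Section~\ref{sec:examples}}

\begin{proof}[Proof of Corollary~\ref{cor:ks}]
We have $\Lambda_K(U)\ge h(\word{V})$, so the first claim follows from \eqref{eq:clt}. It shows that $h\ge\kappa_K$ is sufficient. If power $1/2$ is attained at excess $h$ for every shape, then the band of Proposition~\ref{prop:limit} satisfies $b\le h$ everywhere. Then $\pr\{\sup_AB(A)>h\}\le\alpha$, that is, $h\ge\kappa_K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wmw}]
Let $\mathcal R_N$ be the rejection region of the Wilcoxon--Mann--Whitney test, so that $\pr(W\in\mathcal R_N)\to\alpha$. Since $\psi_N^*(W)\ge\psi_N(W)$, we have $\pr\{\psi_N^*(W)=1,\ W\in\mathcal R_N\}\to\alpha$. The size condition then forces $\pr\{\psi_N^*(W)=1,\ W\notin\mathcal R_N\}\to0$. By Theorem~\ref{thm:main}(a),
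\begin{equation}\label{eq:wmw}
\pr\{\phi_N(W)=1,\ W\notin\mathcal R_N\}\to0 .
\end{equation}

Let $C$ be any subsequential limit of the sets $C_N$, and suppose that $(A,t)\in C$. The standardised Wilcoxon--Mann--Whitney statistic is $-12^{1/2}\int_0^1Z_N+o_p(1)$. By Lemma~\ref{lem:contain}(b), the probability in \eqref{eq:wmw} has lower limit along the subsequence at least
\[
\pr\Big\{B(A)>t,\ 12^{1/2}\Big|\int_0^1B\Big|<z_{\alpha/2}\Big\}.
\]
The pair $(B(A),\int_0^1B)$ is a nondegenerate normal vector, because the indicator of $A$ is not an affine function. So this probability is positive, contradicting \eqref{eq:wmw}. Every limit $C$ is thus empty, and \eqref{eq:power} with Theorem~\ref{thm:main}(b) shows that the power tends to zero.
\end{proof}

\section{Proofs of results in Section~\ref{sec:additional}}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{lemma}\label{lem:ramsey}
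For every test $\psi$ there is a randomised rank test $\chi$ with $\size(\chi)\le\size(\psi)$ and $\pw(\chi,\theta)\ge\underline{\pw}(\psi,\theta)$ for all $\theta$.
\end{lemma}

\begin{proof}
Average $\psi$ over permutations of the units within each sample. This does not change its power or increase its size, so we may assume that $\psi$ depends only on the two sets of observed values.

Let $u$ be a possible observed word, of length $L$, and let $i_1<\dots<i_L$ be positive integers. Let $\psi_u(i_1,\dots,i_L)$ be the mean of $\psi$ when the observed values are independent and uniform on the intervals $[i_j,i_j+1)$, and carry the letters of $u$. Fix $\varepsilon>0$. There are finitely many words $u$, so Ramsey's theorem gives an infinite set $I$ of integers and numbers $\chi_\varepsilon(u)\in[0,1]$ such that $|\psi_u-\chi_\varepsilon(u)|\le\varepsilon$ on all increasing tuples from $I$. Call $[i,i+1)$, for $i\in I$, the selected intervals.

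Let $F=G$ be uniform on the first $l$ selected intervals. Use the mechanism that, as a function of $W$, retains a subsequence maximising $\chi_\varepsilon$. As $l\to\infty$, the $N$ values lie in distinct intervals with probability tending to one. On that event the mechanism depends only on which intervals they occupy. Hence $\size(\chi_\varepsilon)\le\size(\psi)+\varepsilon$.

Given $\theta$, transform the data by the distribution function of the normalised sum of $\mu$, $\nu$ and a normal law. This map is strictly increasing, and the images of $\mu$ and $\nu$ have bounded densities on $(0,1)$. Next map the cells $[(j-1)/l,j/l)$ affinely, in order, onto the first $l$ selected intervals. Call the composite map $T_l$. Replacing the two densities by their cell averages changes the law of the data by $o(1)$ in total variation as $l\to\infty$. After this replacement the observed values are uniform within their cells, and the cells are distinct with probability tending to one. Thus
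\[
\underline{\pw}(\psi,\theta)\le\limsup_l\pw(\psi,T_l\theta)\le\pw(\chi_\varepsilon,\theta)+\varepsilon .
\]
Any limit point $\chi$ of $\chi_\varepsilon$ as $\varepsilon\to0$ has the required properties.
\end{proof}

For part (a), let $\xi$ be uniform on $(0,1)$, and apply Theorem~\ref{thm:main} to the rank test $1(\chi>\xi)$. Its power averages to $\pw(\chi,\theta)$. Its size is $\pr\{\chi^*(W)>\xi\mid\xi\}$, which averages to $\size(\chi)$. This proves (a).

For part (b), the sets $C_N$ in the proof of Proposition~\ref{prop:limit} are now random elements of a compact metrisable space. By the theorems of Prokhorov and Skorokhod, we may assume that $C_N\to C$ almost surely along a subsequence, independently of $B$ and the data. Define $b$ from $C$ as before. Then $b(A)$ is a measurable function of $C$, and the event in \eqref{eq:band} is an open set of pairs $(C,B)$. Inequalities \eqref{eq:size} and \eqref{eq:power} hold for each realisation of the sets. Taking expectations by Fatou's lemma, and using part (a), proves (b). \qed

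\subsection{Proof of Corollary~\ref{cor:sqrtK}}

Let $B_0$ be a Brownian motion on $[0,1]$. Let $\Gamma_k$ be the largest sum of its absolute increments over a partition into at most $k$ intervals. We first show that $\Gamma_k/k^{1/2}\to2$ almost surely.

The truncated variation $\mathrm{TV}(c)$ is the supremum of $\sum(|\text{increment}|-c)$ over finite families of nonoverlapping intervals. \citet{lochowski2013} prove that $c\,\mathrm{TV}(c)\to1$ almost surely as $c\downarrow0$. Put $\Gamma^*(c)=\sup_k(\Gamma_k-ck)$, so that $\Gamma^*(c)\le\mathrm{TV}(c)$.

In any family, a gap between two neighbouring intervals can be removed without decreasing the sum. If the increment over the gap is zero, or agrees in sign with that of a neighbour, absorb the gap into that neighbour. Otherwise, add the gap to the family if its increment has size at least $c$, and merge the three intervals if not. Adding the two end gaps costs at most $2c$. Hence $\Gamma^*(c)\ge\mathrm{TV}(c)-2c$, and $c\,\Gamma^*(c)\to1$.

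Taking $c=k^{-1/2}$ in $\Gamma_k\le\Gamma^*(c)+ck$ gives $\limsup\Gamma_k/k^{1/2}\le2$. In particular, $\Gamma^*(c)$ is attained at some $k_c$. For every $c'>0$ we have $\Gamma^*(c')\ge\Gamma^*(c)+(c-c')k_c$. Taking $c'=(1\pm\eta)c$ with $\eta$ small shows that $c^2k_c\to1$, and hence $c\,\Gamma_{k_c}\to2$. For $c=(1+\eta)k^{-1/2}$ we eventually have $k_c\le k$, so $\liminf\Gamma_k/k^{1/2}\ge2/(1+\eta)$. This proves the limit.

Now take $B(t)=B_0(t)-tB_0(1)$. Its increments sum to zero, so $2\sup_{A\in\cA_K}B(A)$ is its largest sum of absolute increments over a partition into at most $K+1$ intervals. This is within $|B_0(1)|$ of $\Gamma_{K+1}$. Therefore $K^{-1/2}\sup_{A\in\cA_K}B(A)\to1$ almost surely, and $\kappa_K/K^{1/2}\to1$. The claim about Example~\ref{ex:ks} follows from Corollary~\ref{cor:ks} and $\sigma_A\le1/2$.

For the last claim put $t=(1-\varepsilon/2)K^{1/2}$, and let $b$ be given by Proposition~\ref{prop:general}(b). Let $A^*$ be the first member of a fixed dense sequence in $\cA_K$ with $B(A^*)>t$, or the first member of the sequence if there is none. For $K$ large, depending only on $\varepsilon$, \eqref{eq:band} gives $\pr\{b(A^*)\le t\}\le\alpha+\varepsilon/2$. Since $A^*$ is independent of $b$, some fixed shape $A$ satisfies $\pr\{b(A)\le t\}\le\alpha+\varepsilon/2$. With $h=(1-\varepsilon)K^{1/2}$ and $K$ large,
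\[
\pr\{h+B(A)\ge b(A)\}\le\alpha+\varepsilon/2+\Phi(-\varepsilon K^{1/2})\le\alpha+\varepsilon .
\]
Choose $T_N$ attaining the infimum in $\underline{\pw}\{\psi_N,\theta_N(A,h)\}$ to within $1/N$. Strictly increasing maps preserve the $\pi_j$ and $M$, so $T_N\theta_N(A,h)$ is the required regular sequence. \qed

\subsection{Proof of Proposition~\ref{prop:iid}}

Set aside the first $\lceil\varepsilon n\rceil$ and $\lceil\varepsilon m\rceil$ units as a pilot sample. Among labelled partitions with at most $K$ cuts, choose one that maximises the sum of the two concordant proportions in the pilot. Let $\hat J$ be the union of its $\lx$-intervals. Given the pilot, the concordant counts in the two remaining samples are independent binomials with success probabilities $\mu(\hat J)$ and $\nu(\hat J^c)$. If $F=G$, then $\mu(\hat J)\le1-\nu(\hat J^c)$. Test this inequality by Fisher's one-sided exact test, which has level $\alpha$.

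Take a regular sequence. Let $J$ be the set on which its partition and the chosen one carry different letters, and put
\[
\eta_N=\Delta-\{\mu(\hat J)+\nu(\hat J^c)-1\}=\int_J\gamma\,d(\mu+\nu).
\]
The set $J$ consists of at most $2K+1$ intervals on which both letters are constant. By the choice of $\hat J$, $\eta_N$ is at most the sum, over these intervals, of the absolute errors of the pilot estimates of $\mu$ and $\nu$. This sum is $O_p(N^{-1/2})$. On the other hand,
\[
\eta_N\ge\delta_N(\mu+\nu)(J)-M(\delta_N).
\]
By Condition~\ref{cond:margin}, $(\mu+\nu)(J)\to0$ in probability. After a quantile transformation, asymptotic equicontinuity of the uniform empirical process now improves the bound on the errors to $o_p(N^{-1/2})$. Together with the last display, this gives $\eta_N=o_p(N^{-1/2})$.

It follows that $\mu(\hat J)\to|A|$ and $\omega\{\mu(\hat J)+\nu(\hat J^c)-1\}\to h$ in probability. Fisher's test is asymptotically equivalent to the normal test for two proportions, so the power tends to $\Phi\{(1-\varepsilon)^{1/2}h/\sigma_A-z_\alpha\}$. \qed

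\end{document}
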